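\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}\ }{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ut}{\widetilde{U}_2}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Jt}{\widetilde{J}}

\title{Utility maximization with wealth-dependent running utility:\\ a direct proof of regularity by Duhamel's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regularity theorem of Federico, Gassiat and Gozzi for a finite horizon investment-consumption problem whose running utility depends on wealth. We work under their hypotheses: deterministic positive H\"older market coefficients, concave utilities of sublinear power growth that are not both bounded, and a smooth running utility which satisfies Inada's conditions in consumption or does not depend on it. Two tangent line inequalities show that the dual value function satisfies Duhamel's formula, and its smoothness then follows from bounds on the Gaussian kernel. No viscosity solution, comparison principle or existence theorem for nonlinear equations is used. When the running utility is continuous at the origin, we also recover the characterization of the primal value function as a classical solution and the optimal feedback. The H\"older exponent can be any $\delta\in(0,1)$. An example shows that the original statement fails at its endpoint $\delta=1$.
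\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is a consumption-investment problem in which the agent draws utility, at each instant, from wealth as well as from consumption. Preferences of this form appear when the horizon or the trading dates are random, see \cite[Sec.\,6]{FGG}. The Hamilton-Jacobi-Bellman (HJB) equation of the problem is fully nonlinear and degenerate, and the question is whether the value function solves it in the classical sense.

Convex duality has been a standard tool in portfolio choice since Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}, and Bouchard and Pham \cite{BP} extended it to preferences depending on the path of wealth. For utility from terminal wealth the dual HJB equation is linear, and Bian, Miao and Zheng \cite{BMZ} obtain smoothness from the heat kernel. A running utility on wealth makes the dual equation semilinear. This case was settled by Federico, Gassiat and Gozzi \cite{FGG}.\footnote{Numbered statements of \cite{FGG} are quoted from the arXiv version.} Their key result, Theorem 4.5, says that the dual value function $W$ is smooth with $W_y<0<W_{yy}$, and their Corollary 5.5 transfers this to the primal value function $V$. They first prove that $W$ is continuous and invoke its viscosity property. They then solve a truncated Dirichlet problem by an existence theorem for quasilinear parabolic equations \cite[Th.\,12.22]{Lie}, and identify the solution with $W$ by uniqueness of viscosity solutions.

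We know of no other proof in this generality. Tian and Zhu \cite{TZ} treat an infinite horizon problem with a borrowing constraint, again through viscosity solutions. For power utilities, Huang, Ignat, Pirvu and Vafadar \cite{HIPV} solve a dual equation of the same type by regularization, contraction and compactness, and identify the solution with a value function by verification.

Our proof starts from the fact that $W$ is convex in the space variable. It therefore already has enough derivatives for the nonlinear term $f=U_1^*(t,y,-W_y)$ of the dual equation to make sense, and the equation can be checked, in integral form, on $W$ itself. Write $P_{r,s}$ for the transition operators of the uncontrolled dual state. The argument runs as follows.

\emph{Step 1}: Two tangent line inequalities, inserted in the dynamic programming principle between deterministic times, show that $(W(r,\cdot)-P_{r,s}W(s,\cdot))/(s-r)$ has a bound independent of $r,s$ and tends to $f(s,\cdot)$ almost everywhere as $r\uparrow s$.

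\emph{Step 2}: Hence $s\mapsto P_{t,s}W(s,\cdot)(y)$ is a Lipschitz function with a known derivative. Integrating it gives Duhamel's formula (Proposition \ref{prop:duh}).

\emph{Step 3}: In that formula $W$ has two more space derivatives than $f$, while $f$ involves only one derivative of $W$. Iteration gives the regularity theorem (Theorem \ref{th:dual}).

\emph{Step 4}: The Legendre transform of $W$ is identified with $V$ by a verification identity, which also gives uniqueness and the optimal feedback (Theorem \ref{th:primal}).
\medskip

The simplification lies in Steps 1 and 2, which replace all the nonlinear PDE theory used in \cite{FGG}. The two linear facts needed in Step 3 are proved as well, so that no theorem on partial differential equations is quoted.

Several ingredients are borrowed. The integral, or mild, form of an HJB equation is classical, see Cannarsa and Da Prato \cite{CDP}; usually one solves it by a fixed point argument and identifies the solution with the value function afterwards. Step 1 is modelled on the computation of the generator of Nisio's semigroup \cite{Nis} on smooth functions. What convexity adds is that the computation goes through for $W(s,\cdot)$ itself. The kernel estimate in Step 3 is the classical one for heat potentials \cite{Fri}, in the version without time regularity of the source known from Knerr \cite{Kn} and Lorenzi \cite{Lor}. The idea of proving $W_{yy}>0$ by a maximum principle comes from \cite{BMZ,FGG}, and Step 4 is a condensed form of \cite[Sec.\,5]{FGG}.

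The hypotheses are those of \cite{FGG}, with two qualifications that cannot be avoided. The H\"older exponent $\delta$ is less than $1$: for data with $\delta=1$ the conclusions hold with every smaller exponent, but in general not with $1$. Also, the results on $V$ require the running utility to be continuous at the origin, which is tacit in \cite{FGG}.

Sections \ref{sec:model} and \ref{sec:primdual} describe the model and the two control problems. Section \ref{sec:dual} contains Steps 1--3 and Section \ref{sec:primal} contains Step 4. The counterexample for $\delta=1$ is in Section \ref{sec:end}.

\section{Model and assumptions}\label{sec:model}

Let $B$ be a standard Brownian motion, $(\Fc_t)_{t\ge0}$ its augmented filtration, and $T>0$ the horizon. The market consists of a riskless asset with zero interest rate and a stock with deterministic drift $b$ and volatility $\sigma$. An agent who starts at time $t$ from $x\ge0$, consumes at rate $c$ and holds the amount $\pi$ in the stock has wealth
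\begin{equation}\label{wealth}
dX_s=\pi_s\big(b(s)\,ds+\sigma(s)\,dB_s\big)-c_s\,ds,\qquad X_t=x.
\end{equation}
The set $\mathcal A(t,x)$ of admissible strategies consists of the predictable pairs $(c,\pi)$ such that $c\ge0$, the paths of $c+\pi^2$ are locally integrable on $[t,T)$, and $X\ge0$. The terminal wealth $X_T$ is the limit of $X_s$ as $s\uparrow T$, which exists by \eqref{finite} below.

We use the following notation.
\begin{itemize}
\item[-] $\R_+=[0,\infty)$ and $D_T=[0,T)\times(0,\infty)$. The letter $C$ denotes a constant that may change from line to line.
\item[-] For functions on $[0,T)\times\mathcal O$, with $\mathcal O$ open, $C^{0,j+\delta}_{loc}$ means that the space derivatives of order $0,\dots,j$ are jointly continuous and, on compact sets, $\delta$-H\"older in space uniformly in $t$.
\item[-] $C^{\delta/2,j+\delta}_{loc}$ means that these derivatives are also $\delta/2$-H\"older in $t$ on compact sets. $C^{1+\delta/2,j+\delta}_{loc}$ means that, in addition, the time derivative exists and belongs to $C^{\delta/2,\delta}_{loc}$.
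\end{itemize}

Fix $\delta\in(0,1)$ and an integer $k\ge2$. The next two assumptions are in force throughout.

\begin{Assumption}\label{ass:market}
The functions $b,\sigma:[0,T]\to(0,\infty)$ are $\delta/2$-H\"older. We set $\theta=b/\sigma$.
\end{Assumption}

\begin{Assumption}\label{ass:U}
The utilities $U_1:[0,T)\times\R_+^2\to\R$ and $U_2:\R_+\to\R$ are Borel functions with the following properties.
\begin{itemize}
\item[(i)] $U_1(t,\cdot,\cdot)$ is concave, nondecreasing in both variables and zero at $(0,0)$. On $[0,T)\times(0,\infty)^2$ we have $U_1\in C^{\delta/2,k+\delta}_{loc}$. Either
\begin{itemize}
\item[(a)] $\partial_c^2U_1<0$ on that set, $\partial_cU_1(t,0^+,x)=\infty$ and $\partial_cU_1(t,\infty,x)=0$ for $x>0$; or
\item[(b)] $U_1$ does not depend on $c$.
\end{itemize}
\item[(ii)] $U_2$ is continuous, concave and nondecreasing, and $U_2(0)=0$.
\item[(iii)] $U_1(t,c,x)+U_2(x)\le K(1+c^p+x^p)$ for some $K>0$ and $p\in(0,1)$.
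\item[(iv)] $U_2(\infty)=\infty$, or $U_1(t,c,0)\to\infty$ as $c\to\infty$ uniformly for $t$ in some interval $[T-\eps,T)$.
\end{itemize}
\end{Assumption}

The last assumption is needed only in Section \ref{sec:primal}.

\begin{Assumption}\label{ass:origin}
For each $t<T$, the function $U_1(t,\cdot,\cdot)$ is continuous at $(0,0)$.
\end{Assumption}

\begin{Remark}\label{rem:ass}
\textbf{(i)} In \cite{FGG} the value $\delta=1$ is allowed. Such data satisfy our assumptions for every $\delta<1$, so all our results apply to them with any such exponent. Section \ref{sec:end} shows that the exponent $1$ is lost in general.

\textbf{(ii)} Assumption \ref{ass:origin} is not listed in \cite{FGG}, but it is used in the proof of Proposition 4.1(4) there. It cannot be dropped from the primal statement. For $U_1=\mathbf 1_{\{x>0\}}$ and $U_2=\sqrt x$, the null strategy earns at least $T-t$ from any $x>0$, whereas nothing can be earned from $x=0$. The primal value function is then discontinuous.
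\end{Remark}

\section{The primal and the dual problem}\label{sec:primdual}

The primal value function is
\[
V(t,x)=\sup_{(c,\pi)\in\mathcal A(t,x)}J(t,x;c,\pi),\qquad
J(t,x;c,\pi)=\E\Big[\int_t^TU_1(s,c_s,X_s)\,ds+U_2(X_T)\Big].
\]
Put $H_{cv}(t,x,y,Q;c,\pi)=U_1(t,c,x)+(b(t)\pi-c)y+\frac12\sigma^2(t)\pi^2Q$, and let $H(t,x,y,Q)$ be its supremum over $c\ge0$ and $\pi\in\R$. The primal HJB equation is
\begin{equation}\label{HJBv}
v_t+H(t,x,v_x,v_{xx})=0\qquad\text{in }D_T.
\end{equation}
For $y>0$ and $u\ge0$ define the conjugates
\begin{gather*}
U_1^*(t,y,x)=\sup_{c\ge0}\{U_1(t,c,x)-cy\},\qquad \Ut(y)=\sup_{x\ge0}\{U_2(x)-xy\},\\
\Phi(t,y,u)=\sup_{x\ge0}\{U_1^*(t,y,x)-xu\}=\sup_{c,x\ge0}\{U_1(t,c,x)-cy-xu\}.
\end{gather*}
The function $\Phi$, denoted by $\widetilde{U_1^*}$ in \cite{FGG}, may be infinite at $u=0$. For $y>0>Q$, maximizing in $\pi$ gives
\begin{equation}\label{ham}
H(t,x,y,Q)=U_1^*(t,y,x)-\frac{\theta^2(t)\,y^2}{2Q}.
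\end{equation}

The dual state solves $dY_s=-u_s\,ds-\theta(s)Y_s\,dB_s$ with $Y_t=y>0$. The control $u$ is nonnegative and predictable, has integrable paths, and must keep $Y$ positive on $[t,T]$. The dual value function is
\[
W(t,y)=\inf_u\ \E\Big[\int_t^T\Phi(s,Y_s,u_s)\,ds+\Ut(Y_T)\Big],
\]
and the dual HJB equation is
\begin{equation}\label{HJBw}
w_t+\tfrac12\theta^2(t)\,y^2w_{yy}+U_1^*(t,y,-w_y)=0\qquad\text{in }D_T.
\end{equation}

Let $Z^t_s=\exp\big(-\int_t^s\theta\,dB-\frac12\int_t^s\theta^2d\rho\big)$. With $a=u/Y$, the dual state has the two expressions
\begin{equation}\label{Y}
Y_s=Z^t_s\Big(y-\int_t^s\frac{u_\rho}{Z^t_\rho}\,d\rho\Big)=yZ^t_s\exp\Big(-\int_t^sa_\rho\,d\rho\Big).
\end{equation}
By the first, the admissible pairs $(y,u)$ form a convex set on which $Y$ is linear. By the second, admissible controls correspond to \emph{rates}, that is, nonnegative predictable processes $a$ with integrable paths. This class does not depend on $y$. We write $\Jt(t,y;a)$ for the expected cost of the rate $a$.

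Finally we set
\[
P_{t,s}g(y)=\E\,g(yZ^t_s),\qquad q=\frac p{1-p},\qquad \kappa(y)=1+y^{-q}.
\]
Then $P_{t,r}P_{r,s}=P_{t,s}$ and $P_{t,s}\kappa\le C\kappa$. All positive and negative moments of $Z^t_s$ are bounded uniformly in $0\le t\le s\le T$.

\section{The dual value function as a classical solution}\label{sec:dual}

\subsection{$W$ as a mild solution of the dual HJB equation}

We begin with the properties of the conjugates and of $W$ that come from the definitions.

\begin{Proposition}\label{prop:conj}
\begin{enumerate}
\item $\Phi(t,\cdot,\cdot)$ and $\Ut$ are nonnegative, convex and nonincreasing in each variable, with $\Phi(t,y,u)\le C(1+y^{-q}+u^{-q})$ and $\Ut\le C\kappa$. Moreover, $\Phi$ is continuous on $[0,T)\times(0,\infty)^2$.
\item $U_1^*(t,y,x)=\inf_{u>0}\{\Phi(t,y,u)+ux\}$ for $x>0$, and $U_2(x)=\inf_{y>0}\{\Ut(y)+xy\}$ for $x\ge0$. In particular $\Ut(\infty)=0$.
\item On $[0,T)\times(0,\infty)^2$, the function $U_1^*$ is nonnegative, convex in $y$, and belongs to $C^{0,k+\delta}_{loc}\cap C^{\delta/2,\delta}_{loc}$. The supremum defining it is attained at a point $c^*(t,y,x)$, with $c^*\in C^{0,k-1+\delta}_{loc}$.
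\end{enumerate}
\end{Proposition}

\begin{proof}
1. Everything except continuity is immediate from the definitions and Assumption \ref{ass:U}(iii). Locally in $(y,u)$, that assumption confines the supremum defining $\Phi$ to a bounded set of $(c,x)$. Since $U_1$ is monotone, the further restriction $c,x\ge\eps$ lowers the supremum by at most $\eps(y+u)$. So $\Phi$ is a locally uniform limit of continuous functions.

2. This is Fenchel biconjugation for the concave nondecreasing functions $U_1^*(t,y,\cdot)$ and $U_2$.

3. Nonnegativity and convexity are clear. In case (b), $c^*=0$ and $U_1^*=U_1$. In case (a), $c^*$ is the unique root of $\partial_cU_1(t,c,x)=y$, and the implicit function theorem, with $t$ as a continuous parameter, gives $c^*\in C^{0,k-1+\delta}_{loc}$. The identities $\partial_yU_1^*=-c^*$ and $\partial_xU_1^*=\partial_xU_1(t,c^*,x)$ then give $U_1^*\in C^{0,k+\delta}_{loc}$. As $c^*$ stays locally in a compact subset of $(0,\infty)$, the function $U_1^*$ is locally a supremum of uniformly $\delta/2$-H\"older functions of $t$.
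\end{proof}

Until differentiability has been proved, $W_y$ denotes the right derivative.

\begin{Proposition}\label{prop:W}
$W(t,\cdot)$ is convex and nonincreasing, and
\begin{equation}\label{growth}
0\le W(t,y)\le C\kappa(y),\qquad 0\le-yW_y(t,y)\le C\kappa(y).
\end{equation}
For $0\le r\le s\le T$, with $Y$ started from $y$ at time $r$,
\begin{equation}\label{DPP}
W(r,y)=\inf_a\ \E\Big[\int_r^s\Phi(\rho,Y_\rho,a_\rho Y_\rho)\,d\rho+W(s,Y_s)\Big].
\end{equation}
\end{Proposition}

\begin{proof}
The first formula in \eqref{Y} gives convexity. The second shows that $\Jt(t,y;a)$, and hence $W$, is nonincreasing in $y$. The rate $a\equiv1$ gives $W\le C\kappa$, and convexity gives $-yW_y(t,y)\le2W(t,y/2)$.

Identity \eqref{DPP} is the usual dynamic programming principle (cf.\ \cite[Ch.\,4]{YZ}), whose proof is short here. Split the Brownian path into its past up to time $s$ and its increments after $s$, which are independent. Call a rate on $[s,T]$ \emph{fresh} if it depends only on the increments. For almost every fixed past, any rate restricts on $[s,T]$ to a fresh rate $a'$. By Fubini's theorem, its cost after $s$ has conditional expectation $\Jt(s,Y_s;a')\ge W(s,Y_s)$ given $\Fc_s$. This proves ``$\ge$''. Applied with $r=s$, it also shows that fresh rates suffice in the definition of $W(s,\cdot)$.

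For ``$\le$'', partition $(0,\infty)$ into countably many intervals $[y_j,y_{j+1})$ on which $W(s,\cdot)$ varies by at most $\eps$, and pick a fresh $\eps$-optimal rate $a^j$ for $(s,y_j)$. Continue any rate on $[r,s]$ by $a^j$ on the event $\{y_j\le Y_s<y_{j+1}\}$. On this event the conditional cost after $s$ is $\Jt(s,Y_s;a^j)\le\Jt(s,y_j;a^j)\le W(s,Y_s)+2\eps$.
\end{proof}

Since $\Phi\ge0$ and $Y_s\le yZ^r_s$, identity \eqref{DPP} and Jensen's inequality give
\begin{equation}\label{mono}
W(r,\cdot)\ \ge\ P_{r,s}W(s,\cdot)\ \ge\ W(s,\cdot)\ \ge\ \Ut,\qquad r\le s\le T.
\end{equation}
In particular $W$ is monotone in $t$ and continuous in $y$, so $W$ and $W_y$ are Borel functions.

\begin{Proposition}\label{prop:slope}
Let $\ell(s)=\inf_{y,u>0}\Phi(s,y,u)$. For $t<T$,
\[
W(t,0^+)=\infty,\qquad W(t,\infty)=\int_t^T\ell(s)\,ds,\qquad W_y(t,\cdot)<0.
\]
\end{Proposition}

\begin{proof}
For $n>0$ we have $\Phi(s,Y_s,u_s)\ge U_1(s,n,0)-nY_s$ and $\Ut(Y_T)\ge U_2(n)-nY_T$. Since $\E Y_s\le y$, it follows that $W(t,0^+)\ge\int_t^TU_1(s,n,0)\,ds+U_2(n)$. This tends to infinity with $n$ by Assumption \ref{ass:U}(iv).

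Clearly $W(t,y)\ge\int_t^T\ell$. The rate $a\equiv1$ and dominated convergence give equality in the limit $y\to\infty$.

Now take $s\in(t,T)$. The function $W(s,\cdot)$ is not constant, and the law of $yZ^t_s$ charges every interval of $(0,\infty)$. So \eqref{DPP} yields
\[
W(t,y)\ \ge\ \int_t^s\ell+P_{t,s}W(s,\cdot)(y)\ >\ \int_t^s\ell+W(s,\infty)\ =\ W(t,\infty).
\]
A convex nonincreasing function that never attains its infimum has negative slope everywhere.
\end{proof}

We can therefore define on $D_T$ the Borel function
\begin{equation}\label{f}
f(t,y)=U_1^*\big(t,y,-W_y(t,y)\big).
\end{equation}
It satisfies $0\le f(t,y)\le\Phi(t,y,y)-yW_y(t,y)\le C\kappa(y)$. The next result is the core of the proof.

\begin{Proposition}\label{prop:duh}
For all $(t,y)\in D_T$,
\begin{equation}\label{duh}
W(t,y)=P_{t,T}\Ut(y)+\int_t^TP_{t,s}f(s,\cdot)(y)\,ds.
\end{equation}
\end{Proposition}

\begin{proof}
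For $r<s\le T$ put $h=s-r$ and $\Delta_{r,s}=W(r,\cdot)-P_{r,s}W(s,\cdot)$. We claim that
\begin{gather}
0\le\Delta_{r,s}\le Ch\,\kappa,\label{claim1}\\
\lim_{r\uparrow s}\Delta_{r,s}(y)/h=f(s,y)\quad\text{if $0<s<T$ and $W(s,\cdot)$ is differentiable at $y$.}\label{claim2}
\end{gather}
Write $g=W(s,\cdot)$, $\varphi=-W_y(s,\cdot)$ and $Z=Z^r$. At a point of differentiability $\varphi$ is continuous, by convexity.

\smallskip
\emph{Upper bound.} Use a constant rate $a>0$ in \eqref{DPP}, so that $yZ_s=e^{ah}Y_s$. The tangent to $g$ at $Y_s$ gives $g(Y_s)\le g(yZ_s)+\varphi(Y_s)(yZ_s-Y_s)$. Hence
\[
\Delta_{r,s}(y)\le\E\Big[\int_r^s\Phi(\rho,Y_\rho,aY_\rho)\,d\rho+(e^{ah}-1)\,Y_s\varphi(Y_s)\Big].
\]
Both $\Phi(\rho,\eta,a\eta)$ and $\eta\varphi(\eta)$ are bounded by a multiple of $\kappa(\eta)$. The choice $a=1$, together with \eqref{mono}, thus proves \eqref{claim1}.

Now let $(s,y)$ be as in \eqref{claim2} and let $r\uparrow s$. Then $Y_\rho\to y$ in probability, uniformly in $\rho\in[r,s]$, and the variables $\kappa(Y_\rho)$ are bounded in $L^2$. Therefore
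\[
\limsup_{r\uparrow s}\Delta_{r,s}(y)/h\le\Phi(s,y,ay)+ay\,\varphi(y).
\]
By Proposition \ref{prop:conj}(2), the infimum of the right-hand side over $a>0$ is $f(s,y)$.

\smallskip
\emph{Lower bound.} Let $(s,y)$ again be as in \eqref{claim2} and take any control $u$. The tangent to $g$ at the uncontrolled position $yZ_s$ gives, by \eqref{Y},
\[
g(Y_s)\ge g(yZ_s)+\varphi(yZ_s)\int_r^s\frac{Z_s}{Z_\rho}\,u_\rho\,d\rho.
\]
Set $\xi_\rho=\E[\varphi(yZ_s)Z_s/Z_\rho\mid\Fc_\rho]$. This process is positive and does not depend on $u$. By Tonelli's theorem the last term has expectation $\E\int_r^su_\rho\xi_\rho\,d\rho$. Since $Y_\rho\le yZ_\rho$ and $\Phi$ is nonincreasing, \eqref{DPP} gives
\[
\Delta_{r,s}(y)\ \ge\ \inf_u\,\E\int_r^s\big\{\Phi(\rho,yZ_\rho,u_\rho)+u_\rho\xi_\rho\big\}\,d\rho\ \ge\ \E\int_r^sU_1^*(\rho,yZ_\rho,\xi_\rho)\,d\rho.
\]
The variables $\varphi(yZ_s)Z_s/Z_\rho$ are bounded in $L^2$ by \eqref{growth}, and they tend to $\varphi(y)$ in probability as $r\uparrow s$, uniformly in $\rho\in[r,s]$. So $\xi_\rho\to\varphi(y)$ in $L^1$, uniformly in $\rho$. As $U_1^*$ is nonnegative and continuous at $(s,y,\varphi(y))$, we obtain $\liminf_{r\uparrow s}\Delta_{r,s}(y)/h\ge f(s,y)$. This proves \eqref{claim2}.

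\smallskip
\emph{Integration.} Fix $(t,y)\in D_T$ and let $F(s)=P_{t,s}W(s,\cdot)(y)$ for $s\in[t,T]$. Then
\[
F(r)-F(s)=P_{t,r}\Delta_{r,s}(y),\qquad t\le r<s\le T,
\]
so $F$ is Lipschitz by \eqref{claim1}. Fix $s\in(t,T)$. As $r\uparrow s$, the lognormal densities of $yZ^t_r$ converge to that of $yZ^t_s$, and for $r$ near $s$ they have a common majorant against which $\kappa$ is integrable. The limit \eqref{claim2} holds outside a countable set. By dominated convergence, the left derivative of $F$ at $s$ is $-P_{t,s}f(s,\cdot)(y)$. A Lipschitz function is the integral of its left derivative, and this is \eqref{duh}.
\end{proof}

\begin{Remark}
Differentiating $F$ from the left keeps the function $W(s,\cdot)$ fixed. This is why no continuity of $W$ or $W_y$ in time has to be proved beforehand.
\end{Remark}

\subsection{Regularity of $W$}

What remains is linear. We first record the smoothing effect of Duhamel's formula.

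\begin{Proposition}\label{prop:lin}
Let $g$ and $f$ be any Borel functions, on $(0,\infty)$ and $D_T$ respectively, bounded in modulus by $C\kappa$. Let $w(t,\cdot)=P_{t,T}g+\int_t^TP_{t,s}f(s,\cdot)\,ds$.
\begin{enumerate}
\item $w\in C^{\delta/2,1+\delta}_{loc}(D_T)$.
\item If $f\in C^{0,j+\delta}_{loc}(D_T)$ for an integer $j\ge0$, then $w\in C^{\delta/2,j+2+\delta}_{loc}(D_T)$, the derivative $w_t$ exists, and $w_t+\frac12\theta^2y^2w_{yy}+f=0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
In the variable $z=\log y$, the operator $P_{t,s}$ is the convolution with a Gaussian density whose variance $\int_t^s\theta^2$ is comparable to $s-t$. It satisfies $\partial_tP_{t,s}=-L_tP_{t,s}$, where $L_t=\frac12\theta^2(t)(\partial_z^2-\partial_z)$.

The claims are local. Let $\chi$ be a smooth cutoff with compact support in $D_T$, equal to $1$ near a given point. Near that point, the contributions of $g$ and $(1-\chi)f$ involve the kernel only away from its pole. There the kernel, extended by zero for $s\le t$, has $z$-derivatives of all orders that are $C^1$ in $t$, with Gaussian decay. These contributions thus have the stated regularity and solve the homogeneous equation. We may therefore assume that $g=0$ and that $f$ has compact support.

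Let $n\le1$ in case 1 and $n\le j+2$ in case 2, and put $G(t,s,z)=\partial_z^nP_{t,s}f(s,\cdot)(z)$. Each derivative falling on the kernel costs a factor $C(s-t)^{-1/2}$. In case 2, up to $j$ derivatives can be placed on $f$. Moreover a differentiated kernel has integral zero, so H\"older continuity gains a factor $(s-t)^{\delta/2}$. In both cases we get
\[
|G|\le C(s-t)^{\frac\delta2-1},\qquad|G_z|\le C(s-t)^{\frac\delta2-\frac32},\qquad|G_t|=|L_tG|\le C(s-t)^{\frac\delta2-2}.
\]
The first bound gives $\partial_z^nw=\int_t^TG\,ds$. To compare the values at $(t,z)$ and $(t',z')$, where $t\le t'$, let $d=|z-z'|+\sqrt{t'-t}$. Use the first bound for $s\le t+2d^2$ and the other two for larger $s$. The difference is at most
\[
C\int_0^{2d^2}\lambda^{\frac\delta2-1}d\lambda+C\int_{2d^2}^\infty\big(d\,\lambda^{\frac\delta2-\frac32}+d^2\lambda^{\frac\delta2-2}\big)\,d\lambda\ \le\ Cd^{\,\delta},
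\]
because $0<\delta<1$.

In case 2, integrate the identity $P_{t,s}f(s,\cdot)=f(s,\cdot)+\int_t^sL_rP_{r,s}f(s,\cdot)\,dr$ in $s$. The bound on $G$ justifies Fubini's theorem, which gives $w(t,\cdot)=\int_t^T(f+L_rw)(r,\cdot)\,dr$. The integrand is continuous, so the equation follows.
\end{proof}

We now obtain Theorem 4.5 and Corollary 4.6 of \cite{FGG}.

\begin{Theorem}\label{th:dual}
Let Assumptions \ref{ass:market} and \ref{ass:U} hold, with $\delta\in(0,1)$. Then $W$ is continuous on $[0,T]\times(0,\infty)$, and:
\begin{enumerate}
\item $W\in C^{1+\delta/2,k+2+\delta}_{loc}(D_T)$, and $W$ is a classical solution of \eqref{HJBw};
\item $W_y(t,\cdot)<0$, $W_y(t,0^+)=-\infty$ and $W_y(t,\infty)=0$ for every $t\in[0,T)$;
\item $W_{yy}>0$ in $D_T$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\textbf{1.} By \eqref{duh} and Proposition \ref{prop:lin}(1), $W_y\in C^{0,\delta}_{loc}$. Suppose that $W_y\in C^{0,j+\delta}_{loc}$ for some $j\le k$. Since $W_y<0$, formula \eqref{f} and Proposition \ref{prop:conj}(3) give $f\in C^{0,j+\delta}_{loc}$. Proposition \ref{prop:lin}(2) then gives $W\in C^{\delta/2,j+2+\delta}_{loc}$, and in particular $W_y\in C^{0,j+1+\delta}_{loc}$. By induction $W\in C^{\delta/2,k+2+\delta}_{loc}$, and \eqref{HJBw} holds.

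The equation now shows that $W_t\in C^{\delta/2,\delta}_{loc}$. It also shows that $W_t$ has two continuous $y$-derivatives, so $W_y$ and $W_{yy}$ are $C^1$ in $(t,y)$. Continuity of $W$ at $t=T$ follows from \eqref{duh}, because $f\le C\kappa$ and $\Ut$ is continuous.

\smallskip
\textbf{2.} The sign is in Proposition \ref{prop:slope}. The limits follow from convexity, since $W(t,0^+)=\infty$ and $W\ge0$.

\smallskip
\textbf{3.} The function $m=W_{yy}$ is nonnegative and of class $C^{1,2}$. Differentiating \eqref{HJBw} twice, we find
\[
m_t+\tfrac12\theta^2y^2m_{yy}+\beta m_y+\gamma m=-\partial_y^2U_1^*\le0,
\]
where $\beta=2\theta^2y-\partial_xU_1^*$ and $\gamma=\theta^2-2\partial_x\partial_yU_1^*+m\,\partial_x^2U_1^*$. The derivatives of $U_1^*$ are evaluated at $(t,y,-W_y)$, so $\beta$ and $\gamma$ are continuous on $D_T$.

Suppose that $m(t,y)=0$ at some point. Let $Y=yZ^t$, and let $\Gamma>0$ be the solution on $[t,T)$ of
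\[
d\Gamma_s=\Gamma_s\Big(\gamma(s,Y_s)\,ds-\frac{\beta(s,Y_s)}{\theta(s)Y_s}\,dB_s\Big),\qquad\Gamma_t=1.
\]
By It\^o's formula, $\Gamma_sm(s,Y_s)$ is a nonnegative local supermartingale. It starts from $0$, so it vanishes identically. For $s\in(t,T)$ the law of $Y_s$ has full support in $(0,\infty)$, hence $W(s,\cdot)$ is affine. This contradicts $W(s,0^+)=\infty$.
\end{proof}

\section{Return to the primal problem: verification and optimal feedback}\label{sec:primal}

In this section Assumption \ref{ass:origin} also holds. Define
\[
\Wt(t,x)=\inf_{y>0}\{W(t,y)+xy\},\qquad(t,x)\in\overline{D_T}=[0,T]\times\R_+.
\]
As in \cite{FGG}, let $\mathcal C$ be the class of functions $v\in C(\overline{D_T})\cap C^{1+\delta/2,k+2+\delta}_{loc}(D_T)$ such that $v_x>0>v_{xx}$ in $D_T$ and, for some constant $C$,
\[
v(t,0)=0,\qquad v(T,x)=U_2(x),\qquad0\le v(t,x)\le C(1+x^p).
\]

\subsection{$\Wt$ as a solution of the primal HJB equation}

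\begin{Proposition}\label{prop:leg}
$\Wt$ belongs to $\mathcal C$ and solves \eqref{HJBv}. For $t<T$ we have $\Wt_x(t,0^+)=\infty$ and $\Wt_x(t,\infty)=0$.
\end{Proposition}

\begin{proof}
By Theorem \ref{th:dual}, for $(t,x)\in D_T$ the infimum is attained at the unique root $\hat y(t,x)$ of $W_y(t,y)=-x$. The function $\hat y$ is $C^1$, and $\hat y(t,\cdot)$ decreases from $\infty$ to $0$. Differentiating $\Wt=W(t,\hat y)+x\hat y$ gives
\[
\Wt_t=W_t(t,\hat y),\qquad\Wt_x=\hat y,\qquad\Wt_{xx}=-1/W_{yy}(t,\hat y).
\]
With \eqref{ham}, these identities turn \eqref{HJBw} into \eqref{HJBv}. They also give the signs and the limits of the derivatives. Since $\hat y$ is locally Lipschitz, differentiating the last identity $k$ times in $x$ gives $\Wt\in C^{1+\delta/2,k+2+\delta}_{loc}$.

By \eqref{mono} and Proposition \ref{prop:conj}(2), $\Wt\ge U_2$, with equality at $t=T$. The choice $y=x^{p-1}$ in \eqref{growth} gives $\Wt\le C(1+x^p)$.

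Next we show that $\ell=0$. Given $t<T$ and $\eps>0$, Assumption \ref{ass:origin} provides $\eta>0$ such that $U_1(t,c,x)\le\eps$ for $c+x\le\eta$. By concavity, $U_1(t,c,x)\le\eps+(c+x)\eps/\eta$ everywhere, so $\Phi(t,\eps/\eta,\eps/\eta)\le\eps$. Thus $\ell=0$, and $\Wt(t,0)=W(t,\infty)=0$ by Proposition \ref{prop:slope}.

Finally, $\Wt$ is upper semicontinuous, being an infimum of continuous functions. It lies above the continuous function $U_2$ and equals it on $\{t=T\}\cup\{x=0\}$. Hence it is continuous at those points too.
\end{proof}

\subsection{Verification identity}

Fix $(t,x)$ and write $Z=Z^t$. Let $X\ge0$ solve \eqref{wealth}, with $c\ge0$, on a stochastic interval $[t,\tau)$, where $\tau\le T$. By It\^o's formula,
\[
X_sZ_s+\int_t^sc_rZ_r\,dr=x+\int_t^sZ_r\big(\sigma(r)\pi_r-\theta(r)X_r\big)\,dB_r.
\]
This nonnegative continuous local martingale is a time-changed Brownian motion \cite[Ch.\,V]{RY}, and it would become negative if its clock were unbounded. So it has finite quadratic variation and a finite limit at $\tau$. Consequently, almost surely,
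\begin{equation}\label{finite}
\lim_{s\uparrow\tau}X_s\ \text{exists and is finite},\qquad\int_t^\tau(c_s+\pi_s^2)\,ds<\infty.
\end{equation}
For an admissible strategy it also follows that $XZ$ is a nonnegative supermartingale on $[t,T]$. In particular, once $X$ reaches $0$ it stays there, with $c=\pi=0$ almost everywhere from then on.

\begin{Proposition}\label{prop:ver}
Let $v\in\mathcal C$ solve \eqref{HJBv}, let $(t,x)\in D_T$ and $(c,\pi)\in\mathcal A(t,x)$, and set $\tau=\inf\{s\ge t:X_s=0\}\wedge T$. Then
\begin{equation}\label{ver}
v(t,x)=J(t,x;c,\pi)+\E\int_t^\tau R_s\,ds,
\end{equation}
where $R_s\ge0$ is the value of $H-H_{cv}$ at $\big(s,X_s,v_x(s,X_s),v_{xx}(s,X_s);c_s,\pi_s\big)$.
\end{Proposition}

\begin{proof}
For a localizing sequence $\tau_n\uparrow\tau$ with $\tau_n<\tau$, It\^o's formula and \eqref{HJBv} give
\[
v(t,x)=\E\Big[v(\tau_n,X_{\tau_n})+\int_t^{\tau_n}\big(U_1(s,c_s,X_s)+R_s\big)\,ds\Big].
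\]
Take $p'\in(p,1)$. H\"older's inequality and $\E[X_{\tau_n}Z_{\tau_n}]\le x$ yield
\[
\E X_{\tau_n}^{p'}\le x^{p'}\Big(\E\sup_{s\in[t,T]}Z_s^{-p'/(1-p')}\Big)^{1-p'}<\infty.
\]
Thus $v(\tau_n,X_{\tau_n})$ is bounded in $L^{p'/p}$. It converges almost surely, hence in $L^1$, to $v(\tau,X_\tau)=U_2(X_T)$. The integral converges monotonically, and $U_1(s,c_s,X_s)=0$ for almost every $s>\tau$.
\end{proof}

\subsection{Optimal feedback}

For $v\in\mathcal C$, the Hamiltonian is maximized in $D_T$ by the maps
\[
c^v(s,x)=c^*\big(s,v_x(s,x),x\big),\qquad\pi^v(s,x)=-\frac{b(s)\,v_x(s,x)}{\sigma^2(s)\,v_{xx}(s,x)}.
\]
We set both equal to $0$ at $x=0$. The \emph{closed loop equation} is \eqref{wealth} with $c_s=c^v(s,X_s)$ and $\pi_s=\pi^v(s,X_s)$. The following theorem contains Corollary 5.5 of \cite{FGG}.

\begin{Theorem}\label{th:primal}
Let Assumptions \ref{ass:market}, \ref{ass:U} and \ref{ass:origin} hold, with $\delta\in(0,1)$. Then $V=\Wt$, and $V$ is the only solution of \eqref{HJBv} in $\mathcal C$. For every $(t,x)\in[0,T)\times\R_+$, the closed loop equation associated with $V$ has a unique nonnegative solution, and the corresponding strategy is optimal.
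\end{Theorem}

\begin{proof}
Let $v\in\mathcal C$ be any solution of \eqref{HJBv}. If $t=T$ or $x=0$, then $v(t,x)=V(t,x)$, and from $x=0$ only the null strategy is admissible. So let $(t,x)\in D_T$.

The maps $c^v$ and $\pi^v$ are continuous on $D_T$, and Lipschitz in $x$ on compact sets. The closed loop equation therefore has a unique solution up to the limit $\tau$ of the exit times of $(s,X_s)$ from compact subsets of $D_T$. By \eqref{finite}, $X$ has a finite limit at $\tau$, and this limit must be $0$ on $\{\tau<T\}$. We continue $X$ by its limit on $[\tau,T]$. This gives a nonnegative solution on $[t,T]$, whose strategy is admissible by \eqref{finite}. It is the only one, since nonnegative solutions are absorbed at $0$.

By \eqref{ver}, $v(t,x)\ge J(t,x;c,\pi)$ for every admissible strategy. Equality holds for the closed loop strategy, for which $R=0$. Hence $v=V$ and that strategy is optimal. By Proposition \ref{prop:leg}, this applies to $v=\Wt$.
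\end{proof}

\section{The exponent $\delta=1$}\label{sec:end}

We show that Theorem \ref{th:dual}(1) fails for $\delta=1$, even when the dual equation is linear. Take $k=2$, $b=\sqrt2$, $\sigma=1$, $U_2=0$ and $t_0\in(0,T)$. In the coordinates $\tau=t-t_0$ and $z=\log y+\tau$, the operator $\partial_t+y^2\partial_y^2$ becomes $\partial_\tau+\partial_z^2$, which annihilates the polynomial $z^5-20\tau z^3+60\tau^2z$. Let $\chi$ be a smooth cutoff with compact support in $(0,T)\times(0,\infty)$, equal to $1$ near $(t_0,1)$, and set
\[
\phi=\chi\cdot(z^5-20\tau z^3+60\tau^2z)\log(\tau^2+z^4),\qquad\psi=(\partial_\tau+\partial_z^2)\phi.
\]
The function $\psi$ is smooth away from $(\tau,z)=(0,0)$. Near that point the logarithm disappears, and $\psi$ is homogeneous of degree $3$ under $(\tau,z)\mapsto(\lambda^2\tau,\lambda z)$. Hence $\psi,\psi_y,\psi_{yy}$ are Lipschitz in $y$ and $1/2$-H\"older in $t$.

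For small $\eps>0$, the function $A(t,y)=1/y-\eps\psi(t,y)$ satisfies $A_y<0<A_{yy}$. Define
\[
U_1(t,c,x)=\inf_{y>0}\{A(t,y)+cy\}.
\]
This equals $2\sqrt c$ for $c$ outside a compact subset of $(0,\infty)$. Moreover $\partial_cU_1(t,\cdot,x)$ is the inverse of $-A_y(t,\cdot)$, and $\partial_c^2U_1=-1/A_{yy}(t,\partial_cU_1)$. So all the assumptions of Section \ref{sec:model} hold with $\delta=1$.

Here $\Phi(t,y,u)=A(t,y)$, so the control $u=0$ is optimal. Since $\phi$ is of class $C^{1,2}$ with compact support, It\^o's formula gives
\[
W(t,y)=\int_t^TP_{t,s}A(s,\cdot)(y)\,ds=\frac{e^{2(T-t)}-1}{2y}+\eps\phi.
\]
At $t=t_0$ and near $y=1$ we have $\phi=4z^5\log|z|$, with $z=\log y$. The fourth derivative of $W(t_0,\cdot)$ is therefore not Lipschitz near $y=1$.

\begin{thebibliography}{99}

\bibitem{BMZ} B. Bian, S. Miao, H. Zheng, Smooth value functions for a class of nonsmooth utility maximization problems, \emph{SIAM J. Financial Math.} 2 (2011), 727--747.

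\bibitem{BP} B. Bouchard, H. Pham, Wealth-path dependent utility maximization in incomplete markets, \emph{Finance Stoch.} 8 (2004), 579--603.

\bibitem{CDP} P. Cannarsa, G. Da Prato, Second-order Hamilton-Jacobi equations in infinite dimensions, \emph{SIAM J. Control Optim.} 29 (1991), 474--492.

\bibitem{CH} J.\,C. Cox, C.-f. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, \emph{J. Econom. Theory} 49 (1989), 33--83.

\bibitem{FGG} S. Federico, P. Gassiat, F. Gozzi, Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation, \emph{Finance Stoch.} 19 (2015), 415--448; arXiv:1301.0280.

\bibitem{Fri} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HIPV} Y.-J. Huang, L. Ignat, T.\,A. Pirvu, R. Vafadar, Optimal investment with switching preferences, arXiv:2607.22536 (2026).

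\bibitem{KLS} I. Karatzas, J.\,P. Lehoczky, S.\,E. Shreve, Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon, \emph{SIAM J. Control Optim.} 25 (1987), 1557--1586.

\bibitem{Kn} B.\,F. Knerr, Parabolic interior Schauder estimates by the maximum principle, \emph{Arch. Rational Mech. Anal.} 75 (1980), 51--58.

\bibitem{Lie} G.\,M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{Lor} L. Lorenzi, Optimal Schauder estimates for parabolic problems with data measurable with respect to time, \emph{SIAM J. Math. Anal.} 32 (2000), 588--615.

\bibitem{Nis} M. Nisio, On a non-linear semi-group attached to stochastic optimal control, \emph{Publ. Res. Inst. Math. Sci.} 12 (1976), 513--537.

\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{TZ} W. Tian, Z. Zhu, Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint, arXiv:2210.01016 (2022).

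\bibitem{YZ} J. Yong, X.\,Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
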